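# Regret-Optimal Control under Partial Observability: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajar, Sabag and Hassibi reduced regret-optimal measurement-feedback control to a Nehari problem. For the non-causal $\mathcal H_2$ reference on the doubly infinite horizon, they also gave a state-space formula for the controller. This paper gives simpler proofs of both results. For a bounded plant and any bounded linear reference, the reduction follows by maximizing over the part of the disturbance that the measurements do not reveal. For a detectable and stabilizable time-invariant plant, a change of variables and one energy balance verify the state-space formula at every feasible regret level at which it is defined. No solution theory for the Nehari problem is used. We also prove that the closed-loop map is stable when the plant is unstable.

## I. Introduction

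In regret-optimal control, a causal controller is judged by how far its cost can exceed that of a non-causal reference, per unit of disturbance energy. With full information, Sabag, Goel, Lale and Hassibi [2] solved this problem through the Nehari problem [4]. With noisy measurements, the answer depends on what the reference may know. A reference that sees the disturbance leads to an $\mathcal H_\infty$ problem [6], [7]. The $\mathcal H_2$-optimal reference that sees only the measurements leads again to a Nehari problem, as Goel and Hassibi showed [3]. Hajar, Sabag and Hassibi [1] extended that reduction to an arbitrary reference and, as their main result, computed a state-space controller for the $\mathcal H_2$ reference.

The reduction in [1] follows [3]. It uses two block unitary operators, built from four auxiliary spectral factors, and a Schur complement. The state-space proof then splits a product of seven transfer matrices into causal and anti-causal parts, imports a Nehari solution from [2, Thm. 5], and multiplies out the resulting realizations. The imported theorem is stated for minimal realizations and rests on the parameterization of all Nehari solutions in [5].

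The theorems and controller formulas below are those of [1]. Our contribution is the proof:

1. For a bounded plant and reference, on any horizon, we obtain the reduction from an orthogonal splitting of the disturbance (Theorem 1). The unitary operators and their auxiliary factors are not needed.
2. For the $\mathcal H_2$ reference, under Assumption 1 below, we verify the state-space controller directly (Theorem 2). Its weighted deviation from the reference is a single signal $H_A(\Pi b-a)$, and a three-line energy balance bounds this signal. This replaces the Nehari theory and the products of realizations, and it needs no minimality.

The five Riccati equations of [1] remain because they define the controller, and we obtain the spectral factors from them as [1] does. Our changes of variables are time-domain counterparts of the partial fractions in [1]. The energy balance is a storage-function argument in the sense of Willems [8]. Certifying an approximant through Gramian identities for its error system goes back to Glover [9], and a time-domain treatment of the Nehari problem appears in [10]. Our lower bound is the classical Hankel argument, also used in [2].

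Section II defines the problem. Sections III and IV state the two results, and Section V gives an example. Appendix A recalls the standard facts on Riccati equations, and Appendix B contains the proofs.

## II. Problem Definition and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean or $\ell_2$ norm, $\|\cdot\|$ for the operator norm, and $^*$ for the adjoint. Calligraphic letters denote operators, and the matching plain letters denote transfer matrices. Adjoints of transfer matrices are taken on the unit circle, and $\|\cdot\|_\infty$ is the essential supremum of the norm there. For a factor $R^{1/2}$, its adjoint is $R^{*/2}$, and the two inverses are $R^{-1/2}$ and $R^{-*/2}$.

An operator is *causal* if it is block lower triangular. Its causal and strictly anti-causal parts are $\{\cdot\}_+$ and $\{\cdot\}_-$. A matrix is *stable* if its eigenvalues lie in the open unit disc. A transfer matrix is *stable* if it is bounded and analytic in $|z|>1$.

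### B. The control setting

The plant has state $x_i\in\mathbb R^n$, control $u_i$, disturbance $w_i$ and measurement noise $v_i$:
$$x_{i+1}=Fx_i+G_1w_i+G_2u_i,\qquad s_i=Lx_i,\qquad y_i=Hx_i+v_i .$$
In operator form, $s=\mathcal P_{11}w+\mathcal P_{12}u$ and $y=\mathcal P_{21}w+\mathcal P_{22}u+v$, with strictly causal $\mathcal P_{jk}$. The cost is $|s|^2+|u|^2$.

As in [1], a controller is described by its Youla parameter $\mathcal Q$:
$$u=\mathcal Q\bar y,\qquad \bar y:=y-\mathcal P_{22}u=\mathcal P_{21}w+v .$$
The closed-loop map from $(w,v)$ to $(s,u)$ is
$$T_{\mathcal Q}=\begin{pmatrix}\mathcal P_{11}&0\\0&0\end{pmatrix}+\begin{pmatrix}\mathcal P_{12}\\ I\end{pmatrix}\mathcal Q\begin{pmatrix}\mathcal P_{21}&I\end{pmatrix}.\tag{1}$$

### C. Regret-optimal control under partial observability

Fix a reference $\mathcal Q_0$, not necessarily causal. The regret $R(\mathcal Q,w,v)$ is the cost of $\mathcal Q$ minus the cost of $\mathcal Q_0$ on the same pair $(w,v)$.

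**Problem 1 (The Regret Problem).** Minimize $\sup_{(w,v)\ne0}R(\mathcal Q,w,v)/(|w|^2+|v|^2)$ over causal $\mathcal Q$.

For $\gamma>0$, a causal $\mathcal Q$ is a *$\gamma$-solution* if this supremum is at most $\gamma^2$.

## III. Main Result I: Reduction to a Nehari Problem

Put
$$\mathcal T=I+\mathcal P_{12}^*\mathcal P_{12},\qquad \mathcal U=I+\mathcal P_{21}\mathcal P_{21}^*,\qquad \mathcal V=I+\mathcal P_{21}^*\mathcal P_{21}.$$
The non-causal $\mathcal H_2$ controller [5] is $\mathcal Q_2=-\mathcal T^{-1}\mathcal P_{12}^*\mathcal P_{11}\mathcal P_{21}^*\mathcal U^{-1}$. A factorization is *canonical* if the factor and its inverse are bounded and causal.

**Theorem 1 (Reduction to a Nehari problem; [1, Thm. 1]).** *Let the $\mathcal P_{jk}$ and $\mathcal Q_0$ be bounded operators on a finite, one-sided infinite or doubly infinite horizon, and let $\gamma>0$. Take canonical factorizations*
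$$\begin{aligned}
\mathcal M=\mathcal M^{*/2}\mathcal M^{1/2}&=\gamma^{-2}\mathcal T+\gamma^{-4}\mathcal P_{12}^*\mathcal P_{11}\mathcal V^{-1}\mathcal P_{11}^*\mathcal P_{12},\\
\mathcal W=\mathcal W^{*/2}\mathcal W^{1/2}&=\mathcal U^{-1}+\gamma^{-4}(\mathcal Q_2-\mathcal Q_0)^*\mathcal T\mathcal M^{-1}\mathcal T(\mathcal Q_2-\mathcal Q_0),
\end{aligned}$$
*and set*
$$\mathcal X=\big(\mathcal M^{1/2}\mathcal Q_0+\gamma^{-2}\mathcal M^{-*/2}\mathcal T(\mathcal Q_2-\mathcal Q_0)\big)\mathcal W^{-1/2}.$$
*A causal $\mathcal Q$ is a $\gamma$-solution if and only if*
$$\|\mathcal M^{1/2}\mathcal Q\mathcal W^{-1/2}-\mathcal X\|\le1.\tag{2}$$
*Hence a $\gamma$-solution exists if and only if*
$$\inf_{\text{causal }\mathcal C}\|\mathcal C-\{\mathcal X\}_-\|\le1,\tag{3}$$
*and the optimal regret is the infimum of the values $\gamma^2$ for which (3) holds. Every causal $\mathcal C$ with $\|\mathcal C-\{\mathcal X\}_-\|\le1$ gives the $\gamma$-solution*
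$$\mathcal Q_c=\mathcal M^{-1/2}(\mathcal C+\{\mathcal X\}_+)\mathcal W^{1/2}.\tag{4}$$

## IV. Main Result II: The State-Space Model

From now on the horizon is doubly infinite, controllers are time-invariant, and $\mathcal Q_0=\mathcal Q_2$.

### A. Operators in the $z$-domain

For $k=1,2$ we have $P_{1k}=L(zI-F)^{-1}G_k$ and $P_{2k}=H(zI-F)^{-1}G_k$. With the present reference,
$$W=U^{-1},\qquad X=M^{1/2}Q_2W^{-1/2}.$$
We also put $S=I+P_{12}P_{12}^*$.

The matrix $F$ may be unstable, so we specify what a solution means. As in [1, Sec. V], regret is evaluated on the unit circle. We call $Q$ a $\gamma$-solution if $T_Q$ is stable and $T_Q^*T_Q-T_{Q_2}^*T_{Q_2}\preceq\gamma^2I$ almost everywhere on the circle. For stable $F$, this is the definition of Section II by Parseval's identity.

The proof of (2) is algebraic and applies at each frequency. Thus, with the factors constructed below,
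$$Q\text{ is a }\gamma\text{-solution}\iff T_Q\text{ is stable and }\|M^{1/2}QW^{-1/2}-X\|_\infty\le1.\tag{5}$$

### B. Factorizations

**Assumption 1.** The pairs $(F,H)$ and $(F,L)$ are detectable, and the pairs $(F,G_1)$ and $(F,G_2)$ are stabilizable.

For $(F,G_2)$, the assumption in [1] lists only controllability on the unit circle, although its factorization of $M$ uses stabilizability. Nothing is lost by stating it, since otherwise no $\gamma$-solution exists. Indeed, if $T_Q$ is stable, detectability of $(F,L)$ makes the map $w\mapsto x$ stable. But an unstable mode that $G_2$ cannot reach is excited through $G_1$, whatever the control.

The table defines five Riccati equations in the notation of Appendix A. The row with index $j$ gives a stabilizing solution $P_j$, matrices $K_j$ and $R_j$, a stable matrix $F_j$, and a factor $\Omega_j$. Our $P_W$ is called $P_U$ in [1].

| $j$ | Type | Data | Name of $\Omega_j$ |
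|---|---|---|---|
| $W$ | filter | $(F,\ H,\ G_1G_1^*,\ I)$ | $W^{-1/2}$ |
| $S$ | filter | $(F,\ L,\ G_2G_2^*,\ I)$ | $S^{1/2}$ |
| $\Gamma$ | control | $(F,\ G_1,\ \gamma^2H^*H+L^*L,\ \gamma^2I)$ | $\Gamma$ |
| $\nabla$ | filter | $(F_\Gamma,\ L,\ -G_1R_\Gamma^{-1}G_1^*,\ I)$ | $\nabla$ |
| $M$ | control | $(F_E,\ G_E,\ H_E^*H_E,\ \gamma^{-2}I)$ | $M^{1/2}$ |

Here
$$F_E=\begin{pmatrix}F&0\\-K_\nabla L&F_\nabla\end{pmatrix},\qquad G_E=\begin{pmatrix}\gamma^{-1}G_2\\0\end{pmatrix},\qquad H_E=R_\nabla^{-1/2}\begin{pmatrix}L&L\end{pmatrix}.$$

**Lemma 1 (Factorizations).** *Under Assumption 1, the five stabilizing solutions exist for every $\gamma>0$, and*
$$W^{*/2}W^{1/2}=W,\qquad S^{1/2}S^{*/2}=S,\qquad M^{*/2}M^{1/2}=M.$$

### C. Decomposition

The remaining constants of [1] are defined in the following order:
$$\begin{gathered}
U_1=F_S^*U_1F_S+L^*R_S^{-1}L,\qquad U_2=F_SU_2F_W^*+G_1G_1^*,\\
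F_A^*=\begin{pmatrix}F_W^*&0\\U_1G_1G_1^*&F_S^*\end{pmatrix},\qquad G_A=\begin{pmatrix}H^*R_W^{-*/2}\\0\end{pmatrix},\qquad \tilde H_A=G_2^*\begin{pmatrix}U_1U_2&F_S^*\end{pmatrix},\\
U_3=F_EU_3F_A^*+G_E\tilde H_A,\qquad H_A=-R_M^{1/2}(\tilde H_A+K_MU_3F_A^*),\\
Z=F_AZF_A^*+H_A^*H_A,\qquad \Pi=F_A^*\Pi F_A+G_AG_A^*.
\end{gathered}\tag{6}$$
Since $F_W$, $F_S$ and $F_A$ are stable, the equations for $U_1,U_2,Z,\Pi$ have unique solutions, and $Z,\Pi\succeq0$. The equation for $U_3$ is always solvable, by Lemma 4 below. If it has several solutions, which requires an unstable $F$, we take the one given there.

For an arbitrary gain $K$, let $Q_{[K]}$ be the transfer matrix from $\bar y$ to $u$ of the recursion
$$\begin{aligned}
\hat x_{i+1}&=F_W\hat x_i+K_W\bar y_i,\qquad e_i=R_W^{-1/2}(\bar y_i-H\hat x_i),\\
b_i&=(F_A-KG_A^*)b_{i-1}+Ke_i,\\
c_i&=F_Mc_{i-1}+G_ER_M^{-1/2}H_A\Pi b_{i-1}+U_3G_Ae_i,\\
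d_i&=F_Sd_{i-1}+U_2H^*R_W^{-*/2}e_i,\\
u_i&=R_M^{-1/2}H_A\Pi b_i-K_Mc_i-G_2^*U_1F_Sd_i .
\end{aligned}\tag{7}$$
The first line is the Kalman filter, and $e=W^{1/2}\bar y$ is its normalized innovation. The reference will depend on the future only through the backward recursion
$$a_{i-1}=F_A^*a_i+G_Ae_i.\tag{8}$$
The transfer matrices from $e$ to $H_Aa$ and to $H_A\Pi b$ are
$$X_-=H_A(z^{-1}I-F_A^*)^{-1}G_A,\qquad C_{[K]}=zH_A\Pi(zI-F_A+KG_A^*)^{-1}K.$$

**Lemma 2 (Deviation from the reference).** *For every $K$,*
$$M^{1/2}Q_{[K]}W^{-1/2}-X=C_{[K]}-X_- .$$

Taking $K=0$ shows that $X_+:=X-X_-=M^{1/2}Q_{[0]}W^{-1/2}$ is causal. This recovers the decomposition of $X$ used in [1].

### D. Final solution

Let $\rho=\lambda_{\max}(Z\Pi)$ and $\Delta=I-F_AZF_A^*\Pi$. The gain used in [1], [2] is
$$K_N=\Delta^{-1}F_AZG_A,\qquad F_N=F_A-K_NG_A^*.$$
It is defined when $\Delta$ is invertible. This is automatic for $\rho<1$, because $0\preceq F_AZF_A^*\preceq Z$.

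**Lemma 3 (Energy balance).**

*(a) If $\|\Lambda-X_-\|_\infty\le1$ for some stable $\Lambda(z)$, then $\rho\le1$.*

*(b) If $\rho\le1$ and $\Delta$ is invertible, then $F_N$ is stable and $\|C_{[K_N]}-X_-\|_\infty\le1$.*

The next lemma has no counterpart in [1] and is needed only for unstable plants. For stable $F$, the solution $U_3$ is unique and parts (b) and (c) are immediate.

**Lemma 4 (Unstable plants).**

*(a) The equation for $U_3$ has exactly one solution whose first $n$ rows are $\gamma^{-1}Y$, where*
$$Y=\begin{pmatrix}P_W-(I-P_SU_1)U_2&\ \ P_SF_S^*\end{pmatrix}.$$

*(b) With this $U_3$, if $F_A-KG_A^*$ is stable, then $T_{Q_{[K]}}$ is stable.*

*(c) If $T_Q$ and $T_{Q'}$ are stable, then so is $M^{1/2}(Q-Q')W^{-1/2}$.*

We can now state the main theorem.

**Theorem 2 (State-space controller; [1, Thm. 2]).** *Let Assumption 1 hold, let the reference be $Q_2$, and let $\gamma>0$.*

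*(i) If a $\gamma$-solution exists, then $\rho\le1$.*

*(ii) If $\rho<1$, or if $\rho=1$ and $K_N$ is defined, then*
$$Q_c=M^{-1/2}(C_{[K_N]}+X_+)W^{1/2}$$
*is a $\gamma$-solution. It has the realization*
$$\xi_{i+1}=A\xi_i+B\bar y_i,\qquad u_i=C\xi_i+D\bar y_i,$$
*where $A$ is stable, $B=AB_0$, $D=CB_0$, and*
$$A=\begin{pmatrix}F_W&0&0&0\\-K_NR_W^{-1/2}H&F_N&0&0\\-U_3G_AR_W^{-1/2}H&G_ER_M^{-1/2}H_A\Pi&F_M&0\\-U_2H^*R_W^{-1}H&0&0&F_S\end{pmatrix},\qquad B_0=\begin{pmatrix}K_W\\K_NR_W^{-1/2}\\U_3G_AR_W^{-1/2}\\U_2H^*R_W^{-1}\end{pmatrix},$$
$$C=\begin{pmatrix}0&R_M^{-1/2}H_A\Pi&-K_M&-G_2^*U_1F_S\end{pmatrix}.$$

Multiplying out $AB_0$ and $CB_0$ gives the matrices $B$ and $D$ displayed in [1]. So that controller achieves every feasible level $\gamma$ at which its formula is defined.

## V. Example

Let $F=0$ and $G_1=G_2=H=L=1$. All five Riccati gains vanish, and
$$R_M=2\gamma^{-2}+\tfrac12\gamma^{-4},\qquad Z=\operatorname{diag}(R_M/4,\,0),\qquad \Pi=\operatorname{diag}(\tfrac12,\tfrac18),\qquad K_N=0.$$
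Thus $\rho=R_M/8$, and Theorem 2 gives the optimal regret $(1+\sqrt5)/8$, attained by $Q_c=0$.

As a check, $Q_2=-z/4$, so the regret of $Q=0$ is the quadratic form $\frac18\begin{pmatrix}3&1\\1&-1\end{pmatrix}$ in $(w,zv)$. Its largest eigenvalue is $(1+\sqrt5)/8$.

## Appendix A: Canonical Factorizations

In this appendix $F,G,H$ are generic matrices, $N=N^*$ and $R\succ0$. The *control* equation with data $(F,G,N,R)$ is
$$P=F^*PF+N-K_P^*R_PK_P,\qquad R_P=R+G^*PG,\qquad K_P=R_P^{-1}G^*PF.$$
A Hermitian solution is *stabilizing* if $F_P=F-GK_P$ is stable.

We import one standard fact [11], [12]. A unique stabilizing solution exists, and has $R_P\succ0$, in each of these cases:

- **(E1)** $N\succeq0$, the pair $(F,G)$ is stabilizable, and $(F,N)$ has no unobservable mode on the unit circle.
- **(E2)** $F$ is stable, and $R+G^*(zI-F)^{-*}N(zI-F)^{-1}G\succ0$ on the whole unit circle.

Write $R_P=R_P^{*/2}R_P^{1/2}$ and $\Omega=R_P^{1/2}(I+K_P(zI-F)^{-1}G)$. The classical return-difference identities are
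$$\Omega^*\Omega=R+G^*(zI-F)^{-*}N(zI-F)^{-1}G,\qquad (zI-F)^{-1}G\,\Omega^{-1}=(zI-F_P)^{-1}GR_P^{-1/2}.\tag{9}$$
For the first, let $zx=Fx+Gu$. The Riccati equation gives
$$x^*Nx+u^*Ru=|R_P^{1/2}(u+K_Px)|^2+(1-|z|^2)x^*Px,$$
and the last term vanishes on the circle. The second follows from $(zI-F_P)(zI-F)^{-1}G=GR_P^{-1/2}\Omega$.

The *filter* equation with data $(F,H,N,R)$ is the transposed version:
$$P=FPF^*+N-K_PR_PK_P^*,\qquad R_P=R+HPH^*=R_P^{1/2}R_P^{*/2},\qquad K_P=FPH^*R_P^{-1}.$$
Here $F_P=F-K_PH$ and $\Omega=(I+H(zI-F)^{-1}K_P)R_P^{1/2}$. Conditions (E1) and (E2) transpose accordingly, and (9) becomes
$$\Omega\Omega^*=R+H(zI-F)^{-1}N(zI-F)^{-*}H^*,\qquad \Omega^{-1}H(zI-F)^{-1}=R_P^{-1/2}H(zI-F_P)^{-1}.\tag{10}$$

## Appendix B: Proofs

### Proof of Theorem 1

Describe $(w,v)$ by $\bar y$ and the smoothing error $\tilde w=w-\mathcal P_{21}^*\mathcal U^{-1}\bar y$. These two variables range freely, since
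$$w=\mathcal P_{21}^*\mathcal U^{-1}\bar y+\tilde w,\qquad v=\mathcal U^{-1}\bar y-\mathcal P_{21}\tilde w.$$
In these variables,
$$|w|^2+|v|^2=\bar y^*\mathcal U^{-1}\bar y+\tilde w^*\mathcal V\tilde w,\qquad \mathcal P_{12}^*\mathcal P_{11}w=\mathcal P_{12}^*\mathcal P_{11}\tilde w-\mathcal T\mathcal Q_2\bar y .$$
The cost of a control $u$ is $|\mathcal P_{11}w|^2+u^*\mathcal Tu+2\operatorname{Re}u^*\mathcal P_{12}^*\mathcal P_{11}w$. With $\delta=(\mathcal Q-\mathcal Q_0)\bar y$ and $g=\gamma^{-2}\mathcal T(\mathcal Q_2-\mathcal Q_0)\bar y$, the regret is therefore
$$R=\delta^*\mathcal T\delta-2\gamma^2\operatorname{Re}\delta^*g+2\operatorname{Re}\delta^*\mathcal P_{12}^*\mathcal P_{11}\tilde w .$$
Neither $\delta$ nor $g$ depends on $\tilde w$. Since $\max_{\tilde w}(2\operatorname{Re}h^*\tilde w-\tilde w^*\mathcal V\tilde w)=h^*\mathcal V^{-1}h$, we obtain
$$\begin{aligned}
\max_{\tilde w}\big(\gamma^{-2}R-|w|^2-|v|^2\big)&=\delta^*\mathcal M\delta-2\operatorname{Re}\delta^*g-\bar y^*\mathcal U^{-1}\bar y\\
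&=|\mathcal M^{1/2}\delta-\mathcal M^{-*/2}g|^2-\bar y^*\mathcal W\bar y\\
&=|(\mathcal M^{1/2}\mathcal Q\mathcal W^{-1/2}-\mathcal X)e|^2-|e|^2,
\end{aligned}$$
where $e=\mathcal W^{1/2}\bar y$ is arbitrary. This proves (2).

Under the substitution (4), $\mathcal Q$ is causal exactly when $\mathcal C$ is, and the operator in (2) becomes $\mathcal C-\{\mathcal X\}_-$. This difference is taken entrywise, so $\{\mathcal X\}_-$ itself need not be bounded. The infimum in (3) is attained, because closed balls are compact in the weak operator topology and matrix entries are continuous in it. This gives (3) and (4). Finally, $\bar y=0$ gives $R=0$, so the optimal regret is nonnegative and equals the infimum of the feasible values $\gamma^2$. ∎

### Proof of Lemma 1

Rows $W$, $S$ and $\Gamma$ satisfy (E1). Identities (9) and (10) give the claims for $W$ and $S$, together with
$$\Gamma^*\Gamma=\gamma^2V+P_{11}^*P_{11},\qquad P_{11}\Gamma^{-1}=L(zI-F_\Gamma)^{-1}G_1R_\Gamma^{-1/2}.$$
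Hence the function to be factored in row $\nabla$ is
$$I-P_{11}(\Gamma^*\Gamma)^{-1}P_{11}^*=(I+\gamma^{-2}P_{11}V^{-1}P_{11}^*)^{-1}.\tag{11}$$
Since $P_{11}=L(zI-F_W)^{-1}(G_1+K_WP_{21})$, the function $P_{11}V^{-1}P_{11}^*$ is bounded on the circle. So (11) is uniformly positive, (E2) applies, and (11) equals $\nabla\nabla^*$.

Row $M$ satisfies (E1). The pair $(F_E,G_E)$ is stabilizable because $(F,G_2)$ is and $F_\nabla$ is stable. For detectability, suppose that $F_E(x,x')=\lambda(x,x')$ with $L(x+x')=0$ and $|\lambda|\ge1$. Then $F_\Gamma x'=\lambda x'$, so $x'=0$, and detectability of $(F,L)$ gives $x=0$.

Finally,
$$H_E(zI-F_E)^{-1}G_E=\gamma^{-1}R_\nabla^{-1/2}\big(I-L(zI-F_\nabla)^{-1}K_\nabla\big)P_{12}=\gamma^{-1}\nabla^{-1}P_{12}.$$
By (9) and (11), $M^{*/2}M^{1/2}=\gamma^{-2}\big(I+P_{12}^*(\nabla\nabla^*)^{-1}P_{12}\big)=M$. ∎

### Proof of Lemma 2

Both sides are rational, so we may fix $z$ on the unit circle outside a finite exceptional set. Take all signals proportional to $z^i$. Each recursion then has a unique solution. With $\delta=u-Q_2\bar y$, we must show that $M^{1/2}\delta=H_A(\Pi b-a)$.

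*The reference.* Write $a=(\alpha,\beta)$, so that (8) reads
$$\alpha_{i-1}=F_W^*\alpha_i+H^*R_W^{-*/2}e_i,\qquad \beta_{i-1}=F_S^*\beta_i+U_1G_1G_1^*\alpha_i .$$
Since $T^{-1}P_{12}^*=P_{12}^*S^{-1}$, we have
$$Q_2\bar y=-(S^{-1/2}P_{12})^*(S^{-1/2}P_{11})(W^{1/2}P_{21})^*e.$$
By the second identity in (10), this equals $-G_2^*\mu$, where
$$p_{i+1}=F_Sp_i+G_1G_1^*\alpha_i,\qquad \mu_{i-1}=F_S^*\mu_i+L^*R_S^{-1}Lp_i .$$
These recursions are solved by
$$p_i=d_i+U_2F_W^*\alpha_i,\qquad \mu_i=U_1F_Sp_i+\beta_{i-1}.$$
Indeed, the first formula gives $p_{i+1}=F_Sd_i+U_2\alpha_i=F_Sp_i+G_1G_1^*\alpha_i$. The second then also reads $\mu_i=U_1p_{i+1}+F_S^*\beta_i$, whence $\mu_{i-1}-F_S^*\mu_i=(U_1-F_S^*U_1F_S)p_i=L^*R_S^{-1}Lp_i$.

Thus $\mu_i=U_1F_Sd_i+U_1U_2\alpha_i+F_S^*\beta_i$, and
$$\delta_i-\tilde H_Aa_i=u_i+G_2^*U_1F_Sd_i=R_M^{-1/2}H_A\Pi b_i-K_Mc_i.\tag{12}$$

*The weight.* By (12) and $F_M=F_E-G_EK_M$, the recursion for $c$ is
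$$c_{i+1}=F_Ec_i+G_E(\delta_i-\tilde H_Aa_i)+U_3G_Ae_{i+1}.\tag{13}$$
Put $\eta_i=c_i+U_3F_A^*a_i$. Then (8), (13) and the equation for $U_3$ give
$$\eta_{i+1}=F_Ec_i+G_E\delta_i+(U_3-G_E\tilde H_A)a_i=F_E\eta_i+G_E\delta_i .$$
So $\eta$ is the state of $M^{1/2}$ driven by $\delta$. By (12) and the definition of $H_A$,
$$M^{1/2}\delta=R_M^{1/2}(\delta+K_M\eta)=H_A(\Pi b-a).\qquad∎$$

### Proof of Lemma 3

(a) Given a vector $h$, apply the input $e_i=G_A^*F_A^{i-1}h$ for $i\ge1$, with $e_i=0$ for $i\le0$. Its energy is $h^*\Pi h$, and the $\ell_2$ solution of (8) has $a_0=\Pi h$. At times $i\le0$, the output of $\Lambda$ vanishes, while the output of $X_-$ has energy $a_0^*Za_0$. Hence $\Pi Z\Pi\preceq\Pi$, which is equivalent to $\rho\le1$.

(b) Let $a,b,e$ be any complex sequences satisfying (8) and $b_i=F_Nb_{i-1}+K_Ne_i$. Put
$$r_i=a_i-\Pi b_i,\qquad \varepsilon_i=e_i-G_A^*b_{i-1},\qquad G_N=G_A+F_A^*\Pi K_N .$$
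The definition of $K_N$ says that $K_N=F_AZG_N$. By the equation for $\Pi$, the two recursions become
$$b_i=F_Ab_{i-1}+K_N\varepsilon_i,\qquad r_{i-1}=F_A^*r_i+G_N\varepsilon_i .$$

*The balance.* Consider the storage function
$$\Theta_i=b_i^*\Pi b_i+r_i^*Zr_i+2\operatorname{Re}b_i^*r_i .$$
By the equations for $\Pi$ and $Z$, its three terms change from time $i-1$ to time $i$ by, respectively,
$$\begin{aligned}
&-|e_i|^2+2\operatorname{Re}b_{i-1}^*G_N\varepsilon_i+\varepsilon_i^*(I+K_N^*\Pi K_N)\varepsilon_i,\\
&|H_Ar_i|^2-2\operatorname{Re}r_i^*K_N\varepsilon_i-\varepsilon_i^*G_N^*ZG_N\varepsilon_i,\\
&2\operatorname{Re}r_i^*K_N\varepsilon_i-2\operatorname{Re}b_{i-1}^*G_N\varepsilon_i .
\end{aligned}$$
The cross terms cancel in the sum. Moreover,
$$Z^{1/2}G_N=J\begin{pmatrix}\Pi^{1/2}K_N\\I\end{pmatrix},\qquad J:=Z^{1/2}\begin{pmatrix}F_A^*\Pi^{1/2}&G_A\end{pmatrix},$$
where $Z^{1/2}$ and $\Pi^{1/2}$ are the positive semidefinite roots. Since $JJ^*=Z^{1/2}\Pi Z^{1/2}\preceq I$, we have $G_N^*ZG_N\preceq I+K_N^*\Pi K_N$. Therefore
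$$|H_Ar_i|^2-|e_i|^2\le\Theta_i-\Theta_{i-1}.\tag{14}$$

*Stability.* Suppose that $F_Nh=\lambda h$ with $|\lambda|\ge1$. Apply (14) to $a=0$, $e=0$, $b_i=\lambda^ih$. Here $\Theta_i=|\lambda|^{2i}h^*(\Pi Z\Pi-\Pi)h$ is nonincreasing, so $H_A\Pi h=0$. By (6),
$$\Delta=I-Z\Pi+H_A^*H_A\Pi,\qquad \Delta F_N=\Delta F_A-F_AZG_AG_A^*=F_A(I-Z\Pi).$$
Applying these identities to $h$ gives $\lambda\Delta h=F_A\Delta h$. As $F_A$ is stable and $\Delta$ is invertible, $h=0$. So $F_N$ is stable.

*The norm bound.* For signals proportional to $z^i$ with $|z|=1$, the value $\Theta_i$ is constant. Then (14) gives $|H_A(\Pi b_i-a_i)|\le|e_i|$, as required. ∎

### Proof of Lemma 4

(a) The first two Riccati equations can be written as
$$P_W=FP_WF_W^*+G_1G_1^*,\qquad P_S=FP_SF_S^*+G_2G_2^*.$$
Put $\Phi=I-P_SU_1$ and $\Psi=\Phi+G_2G_2^*U_1=I-FP_SF_S^*U_1$. The equation for $U_1$ gives $F\Phi=\Psi F_S$. Hence the first block of $FYF_A^*$ is
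$$FP_WF_W^*-\Psi F_SU_2F_W^*+(I-\Psi)G_1G_1^*=P_W-\Psi U_2,$$
and its second block is $(P_S-G_2G_2^*)F_S^*$. So $Y=FYF_A^*+G_2\tilde H_A$, and $\gamma^{-1}Y$ solves the upper half of the equation for $U_3$. The lower half is then uniquely solvable, since $F_\nabla$ and $F_A$ are stable.

(b) The Kalman error $\tilde x=(zI-F)^{-1}G_1w-\hat x$ satisfies
$$\tilde x=(zI-F_W)^{-1}(G_1w-K_Wv),\qquad e=R_W^{-1/2}(H\tilde x+v).$$
So the maps from $(w,v)$ to $\tilde x,e,b,c,d,u$ are all stable. Put
$$\chi_i=\Phi d_i+\gamma\begin{pmatrix}I&0\end{pmatrix}c_i-P_WH^*R_W^{-*/2}e_i .$$
By (12), (13), $F\Phi=\Psi F_S$ and $YG_A=(P_W-\Phi U_2)H^*R_W^{-*/2}$,
$$\chi_{i+1}=F\chi_i+G_2u_i+K_WR_W^{1/2}e_i .$$
Also $\hat x_{i+1}=F\hat x_i+K_WR_W^{1/2}e_i$, so $\chi-\hat x=(zI-F)^{-1}G_2u$. The plant state is therefore $x=\chi+\tilde x$, and $T_{Q_{[K]}}$ is stable.

(c) We have
$$(zI-F)^{-1}G_2=(zI-F_S)^{-1}(K_SP_{12}+G_2),\qquad H(zI-F)^{-1}=(P_{21}K_\Gamma+H)(zI-F_\Gamma)^{-1}.$$
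Since $F_\nabla$ is stable, these identities give
$$M^{1/2}=E_1\begin{pmatrix}P_{12}\\I\end{pmatrix},\qquad W^{-1/2}=\begin{pmatrix}P_{21}&I\end{pmatrix}E_2$$
with stable $E_1,E_2$. By (1), $M^{1/2}(Q-Q')W^{-1/2}=E_1(T_Q-T_{Q'})E_2$, which is stable. ∎

### Proof of Theorem 2

(i) Let $Q$ be a $\gamma$-solution. By Lemma 4, $\Lambda=M^{1/2}(Q-Q_{[0]})W^{-1/2}$ is stable. By Lemma 2 with $K=0$,
$$\Lambda-X_-=M^{1/2}QW^{-1/2}-X,$$
and this has norm at most $1$ by (5). Lemma 3(a) gives $\rho\le1$.

(ii) Lemma 2 shows that $Q_c=Q_{[K_N]}$. Lemma 3(b) gives the norm bound in (5) and the stability of $F_N$. Lemma 4(b) then gives the stability of $T_{Q_c}$, so $Q_c$ is a $\gamma$-solution.

With $\zeta_i=(\hat x_{i+1},b_i,c_i,d_i)$ and $K=K_N$, the recursion (7) reads
$$\zeta_i=A\zeta_{i-1}+B_0\bar y_i,\qquad u_i=C\zeta_i .$$
Setting $\xi_i=A\zeta_{i-1}$ gives the stated realization. The matrix $A$ is block triangular with stable diagonal blocks, so it is stable. ∎
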